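\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\theoremstyle{definition}
\newtheorem{example}{Example}

\def\D{\mathcal{D}}
\def\F{\mathcal{F}}
\def\Z{\mathbb{Z}}
\def\pfi{\varphi}
\def\lt{\mathtt{l}}
\def\rt{\mathtt{r}}
\newcommand{\tr}[2]{\langle #1,#2\rangle}

\title{An exponential gap between functional and primitive positive decomposition on large finite domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}

On a finite domain, the graphs of a functionally complete system compose all relations by primitive positive formulas. Koshkin recently derived this by reducing decomposition of relations to decomposition of functions. We find the worst case growth rate of the cost of this reduction, for systems of $2$-input functions, as the domain size $k$ grows. For all large $k$ we construct a Sheffer function from which no permutation other than the identity can be composed with fewer than $2^{k-o(k)}$ gates. The base $2$ is optimal, since every $2$-input Sheffer function composes every permutation with $O(2^kk^8)$ gates. For complete pairs of functions the worst case rises to $k^{k-o(k)}$. In contrast, the graphs of any complete system of $2$-input functions compose any relation of arity $n\geq2$ by a formula with $O(k^{n+4})$ atoms. Thus, the passage through functions can be exponentially wasteful even when the functions are decomposed optimally.

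\bigskip

\textbf{Keywords}: Sheffer function, functional completeness, primal algebra, primitive positive formula, many-valued logic, circuit complexity, lower bound, reduction thesis
\medskip

\textbf{MSC}: 08A40, 03B50, 68Q06, 68Q17, 08A02
\end{abstract}

\section*{Introduction}

That a single connective can express all the others was discovered by Peirce and Sheffer for two truth values, and by Webb \cite{Webb35,Webb36} for any finite number of them. Such connectives are now called Sheffer functions, and in 1967 Rousseau characterized them by three simple conditions \cite{Rou67}. Meanwhile, following Shannon \cite{Sha49}, attention turned from what can be expressed to how many gates it takes. In that theory the choice of a finite complete system is of secondary importance, because one system simulates another at the cost of a constant factor. The constant, however, depends on the two systems, and nothing in this argument keeps it moderate when the number $k$ of truth values is large.

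Recently, Koshkin \cite{Kosh26} carried functional completeness over to relations, where composition means definition by a primitive positive formula (pp-composition). His {\it relative reduction} encodes a relation by several functions, decomposes those into the functions of a complete system, and replaces each application of a function by its graph. In particular, the graph of a Sheffer function composes all relations. This gives substance to Peirce's view that reducibility of relations and of functions are a single fact. Koshkin points out that the construction is effective and lets one reuse existing methods of functional decomposition, and he lists the Shannon complexity of pp-decompositions among the open problems.

How economical can the relative reduction be made? There is much room for optimization in it. One can reorder the arguments, choose different encoding functions, share repeated subexpressions and search for the best functional decompositions. We will show that, even with all of this, its cost can be exponential in $k$ already for binary relations, and we will find the growth rate. Throughout, complete systems consist of $2$-input functions, so that their graphs are ternary.

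Our main example is a Sheffer function from which {\it every} permutation other than the identity takes at least $2^{k-o(k)}$ gates (Theorem \ref{Main}). It cannot be essentially worsened, since any Sheffer function composes any $n$-input function with $O(2^kk^8+k^{n+4})$ gates (Theorem \ref{Upper}). This bound is peculiar to systems with one member. There are complete pairs from which those permutations take $k^{k-o(k)}$ gates, although there are only $k^k$ functions of one input altogether (Theorem \ref{Pair}). None of these obstacles exists for relations. The graphs of any complete system compose any relation of arity $n\geq2$ with $O(k^{n+4})$ atoms, and the formula can be found in polynomial time (Theorem \ref{IndRed}). In particular, the graph of one Sheffer function always composes the graph of another with $O(k^7)$ atoms, while for the functions themselves the worst case is $2^{(1+o(1))k}$ gates. The separation does not depend on any unproved hypothesis.

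The closest earlier work we know of is by Aichinger, Mudrinski and Opr\v{s}al \cite{AMO18}. They show that the worst case length of terms for $n$-input functions over a fixed finite complete system lies between $2^{c_1n}$ and $2^{c_2n}$, with constants that depend on the system. We ask how bad the dependence on the system can be. Kazda, Opr\v{s}al, Valeriote and Zhuk \cite{KOVZ20} do let the domain grow, and construct circuits of size polynomial in $k$ for Maltsev operations of idempotent algebras. Lengths of compositions of $1$-input functions were studied by Salomaa \cite{Sal03}. For systems that need not be complete, the composition problem is EXPTIME-complete \cite{BJS99,Koz08}, but this says nothing about a single function that is known to compose everything. We have not found in the literature a superpolynomial in $k$ lower bound on the number of gates for $1$-input functions over a Sheffer function, nor an upper bound of the form $2^{O(k)}$. Standard devices used in the proofs are credited where they appear.

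The paper is organized as follows. Section \ref{Prelim} fixes the measures of size. In Section \ref{Check} we build short pp-decompositions from indicator functions, and in Section \ref{Decode} we bound the cost of recovering a function from its indicators. Section \ref{Trees} associates a Sheffer function to a binary tree and gives a first exponential lower bound, which is sharpened to the optimal rate in Section \ref{Memory}. Section \ref{Two} treats pairs of functions, and Section \ref{Price} draws the consequences for the relative reduction. We close with some open problems.

\section{Preliminaries}\label{Prelim}

The {\bf domain} $\D$ is a finite set with $k\geq3$ elements. Two of them are named $0$ and $1$, and a condition in square brackets, like $[x=a]$, denotes its {\bf indicator} with values in $\{0,1\}\subset\D$. Logarithms are to base $2$, and the constants in $O$-estimates are absolute. A {\bf complete system} is a set $\F$ of functions $\D^2\to\D$ from which all functions $\D^n\to\D$, $n\geq1$, can be composed. A {\bf Sheffer function} is a $2$-input function $f$ such that $\{f\}$ is complete.

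A {\bf circuit} over $\F$ is a finite sequence of {\bf nodes}. The first few are the {\bf inputs} and the rest are {\bf gates}. Each gate applies a member of $\F$ to two earlier nodes, its left and right arguments, which may coincide. Every node then represents a function of the inputs, and the circuit {\bf computes} all these functions. A nested expression gives a circuit with one gate per function symbol, so lower bounds for circuits apply to expressions as well.

A {\bf primitive positive formula (ppf)} over the graphs of $\F$ is an existentially quantified conjunction of {\bf atoms} $z=f(x,y)$, where $f\in\F$ and $x,y,z$ are variables, not necessarily distinct.
\begin{definition}[{\bf Sizes}]\label{Sizes}
For a function $\pfi$, let $L_\F(\pfi)$ be the least number of gates in a circuit over $\F$ that computes it. For a relation $R$, let $P_\F(R)$ be the least number of atoms in a ppf over the graphs of $\F$ that expresses it. When $\F=\{f\}$ we write $L_f$ and $P_f$.
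\end{definition}
\noindent A circuit is {\bf transcribed} into a conjunction by introducing a new variable for each gate, and an atom that equates it to the gate's function of its arguments. For any values of the inputs the conjunction has exactly one solution, the values of the gates. This device goes back to Tseitin \cite{Tse68}, and it is how \cite{Kosh26} passes from functions to graphs.

We will use two classical results. The first is that {\bf Webb's function} $\max(x,y)+1\pmod k$ is Sheffer on $\{0,\dots,k-1\}$ \cite{Webb36}. The second is the following criterion, where a {\bf congruence} of $f$ is an equivalence relation $\sim$ such that $x\sim x'$ and $y\sim y'$ imply $f(x,y)\sim f(x',y')$.
\begin{theorem*}[Rousseau \cite{Rou67}]
A function $f:\D^2\to\D$ is Sheffer if and only if no non-empty proper subset of $\D$ is closed under $f$, the identity is the only automorphism of $(\D,f)$, and equality and the universal relation are the only congruences of $f$.
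\end{theorem*}
Finally, functions that are prescribed at few points are cheap in any complete system. The argument is standard, see e.g. the proof of \cite[Theorem 6]{KOVZ20}.
\begin{lemma}\label{Interp}
Let $\F$ be complete. Any values prescribed at $m$ distinct points of $\D^n$ are taken by some node of a circuit over $\F$ with at most $k^m$ gates.
\end{lemma}
\begin{proof}
Record for each node the $m$-tuple of its values at the given points. Starting from the inputs, keep adding gates that produce new tuples for as long as possible. This stops after at most $k^m$ gates, with a set of tuples closed under the entrywise action of $\F$. The set then contains the tuple of every function composed from $\F$, hence every tuple.
\end{proof}
\noindent For $m\leq4$ this procedure takes time polynomial in $k$ and $|\F|$. In particular, any map $\{0,1\}^2\to\D$ is realized by a circuit with at most $k^4$ gates, which we call a {\bf switch}. On signals with values in $\{0,1\}$, one switch can take a conjunction or a disjunction, produce a constant, or replace $0$ and $1$ by any two elements of $\D$.

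\section{Checking instead of computing}\label{Check}

In this section we will show that relations have short decompositions into the graphs of any complete system. To express a relation it is enough to check whether a tuple belongs to it. The answer takes only two values, and such functions can be assembled from local pieces supplied by Lemma \ref{Interp}.
\begin{lemma}\label{Indic}
Let $\F$ be complete and $\pfi:\D^n\to\D$. There is a circuit over $\F$ with $O(nk^6+k^{n+4})$ gates that computes all the indicators $[\pfi(x)=a]$, $a\in\D$.
\end{lemma}
\begin{proof}
Suppose a $1$-input function fixes $0$ and $1$ and also takes some other value $c$. Follow it by a circuit with at most $k^3$ gates that sends $0,1,c$ to $0,1,0$. The result still fixes $0$ and $1$, and has fewer values. Starting from the identity, at most $k-2$ such steps give a function $\rho:\D\to\{0,1\}$ that fixes $0$ and $1$ and takes at most $k^4$ gates.

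For $a\neq b$ take a function $u_{ab}$ with $u_{ab}(a)=1$, $u_{ab}(b)=0$ and at most $k^2$ gates. Then
$$
[x_i=a]=\bigwedge_{b\neq a}\rho\big(u_{ab}(x_i)\big),
$$
so all these literals together take $O(nk^6)$ gates. Each monomial $[x_1=a_1]\land\dots\land[x_j=a_j]$ with $2\leq j\leq n$ is obtained from a shorter one by one switch, and there are at most $2k^n$ of them. The indicator $[\pfi(x)=a]$ is a disjunction of monomials of length $n$, or the constant $0$. Every such monomial enters just one of the disjunctions, so at most $k^n+k$ more switches are needed.
\end{proof}
\begin{theorem}[{\bf Indicator reduction}]\label{IndRed}
For any complete system $\F$ of $2$-input functions and any relation $R\subseteq\D^n$ with $n\geq2$,
$$
P_\F(R)=O(k^{n+4}).
$$
A ppf of this size can be found from the tables of $R$ and $\F$ in time polynomial in $k^n$ and $|\F|$.
\end{theorem}
\begin{proof}
By Lemma \ref{Indic}, with one extra switch, some circuit computes both the indicator of $R$ and the constant $1$. It has $O(k^{n+4})$ gates because $nk^6\leq2k^{n+4}$. Since $k\geq3$, neither of the two functions is represented by an input, so both are represented by gates. Transcribe the circuit, identify the variables of these two gates, and quantify over all gate variables. The formula holds exactly when the two gates have equal values, that is, on $R$. The construction uses Lemma \ref{Interp} only with $m\leq4$, which gives the time bound.
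\end{proof}
\noindent There is limited room for improvement here. A ppf with $s$ atoms over a single graph can be written with at most $n+3s$ variables, so such formulas express at most $(n+3s)^{3s}$ of the $2^{k^n}$ relations. Hence, for fixed $n$ and any Sheffer function, some relations need a number of atoms of order at least $k^n/\log k$.

\section{From indicators to values}\label{Decode}

We now turn to functions. By Lemma \ref{Indic}, it is cheap to find out which value $\pfi(x)$ should be. What remains is to produce that value at a single node.
\begin{definition}[{\bf Decoder}]
Let $S\subseteq\D$, and consider circuits with one input for each $a\in S$. A node {\bf returns} a function $u:S\to\D$ if, for every $a\in S$, it has the value $u(a)$ when the input of $a$ is $1$ and all other inputs are $0$. A {\bf decoder} for $S$ is a circuit with a node that returns the inclusion $a\mapsto a$.
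\end{definition}
By Lemma \ref{Interp}, any complete system has a decoder for $\D$ with at most $k^k$ gates. To do better for a Sheffer function $f$, we use its diagonal $d(x):=f(x,x)$. Like any self-map of a finite set, it has a {\bf cycle}, a non-empty set that it permutes cyclically. If all inputs of a circuit of suitable uniform depth carry the same element of the cycle, then the output carries it too. This will let us work on a few elements without disturbing the others. The underlying idea of building functions with more values from functions with fewer values comes from Yablonskii's proof of Slupecki's criterion \cite{Yab58}.
\begin{lemma}\label{Cycle}
Let $f$ be a Sheffer function and $C=\{a_1,\dots,a_c\}$ a cycle of its diagonal. Then $C$ has a decoder over $f$ with $O(2^ck^8)$ gates.
\end{lemma}
\begin{proof}
Let $V_0\subset\D^3$ consist of the triples with at most two distinct entries, and let $V_{i+1}:=\{f(\alpha,\beta)\,|\,\alpha,\beta\in V_i\}$, with $f$ acting entrywise. The range of $f$ is closed under $f$, so $f$ is onto. Choosing equal preimages for equal entries shows that $V_0\subseteq V_1$, and then $V_i\subseteq V_{i+1}$ by induction. Fix a multiple $\ell$ of $c$ with $k^3\leq\ell<2k^3$. The chain has stabilized by $V_\ell$, so $V_\ell$ is closed under $f$. As it contains $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$, completeness gives $V_\ell=\D^3$.

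Build a circuit $K$ with layers $0,\dots,\ell$, where layer $i$ has one node for each triple in $V_i$. Layer $0$ consists of inputs. The node of $\gamma\in V_{i+1}$ applies $f$ to nodes of some $\alpha,\beta\in V_i$ in layer $i$ with $f(\alpha,\beta)=\gamma$. This circuit has at most $2k^6$ gates and two properties.
\begin{itemize}
\item[(a)] Let $e\in\{1,2,3\}$. If the input of each $\alpha\in V_0$ is set to $\alpha_e$, then the node of each $\gamma\in\D^3$ in the last layer has the value $\gamma_e$.
\item[(b)] If all inputs are set to the same $a\in C$, then all nodes in the last layer have the value $d^{\,\ell}(a)=a$.
\end{itemize}

For $1\leq j\leq c$ let $U_j$ be the set of functions $u:C\to\D$ that take at most two values on $a_1,\dots,a_j$ and satisfy $u(a_i)=a_i$ for $i>j$. Then $|U_j|\leq2^jk^2$, and the inclusion belongs to $U_1$. We construct one circuit that returns all members of $U_c,U_{c-1},\dots,U_1$, in this order. A member of $U_c$ has at most two values. It is returned by taking a disjunction of some inputs and replacing $0,1$ by these values, which takes at most $c$ switches, or $k^5$ gates.

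Suppose all members of $U_{j+1}$ are available, and let $u\in U_j$ take only the values $y,z$ on $a_1,\dots,a_j$. For $i\leq j$ set $e(i):=1$ if $u(a_i)=y$ and $e(i):=2$ otherwise, and set $e(j+1):=3$. For $\alpha\in V_0$ define
$$
u_\alpha(a_i):=\begin{cases}\alpha_{e(i)},&i\leq j+1,\\ a_i,&i>j+1.\end{cases}
$$
Since $\alpha$ has at most two distinct entries, $u_\alpha\in U_{j+1}$. Attach a copy of $K$, feeding $u_\alpha$ into the input of $\alpha$. The node of $(y,z,a_{j+1})$ in its last layer returns $u$. This follows from (a) at $a_i$ with $i\leq j+1$, and from (b) at the remaining $a_i$. The total number of gates is at most $\sum_{j=1}^c2^jk^2\cdot2k^6\leq2^{c+2}k^8$.
\end{proof}
The elements outside the cycle turn out to cost a factor of $2$ each, just like those inside. So the length of the cycle drops out of the final bound.
\begin{theorem}\label{Upper}
Let $\pfi:\D^n\to\D$ with $n\geq1$. For any $2$-input Sheffer function $f$ and any complete system $\F$ of $2$-input functions,
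$$
L_f(\pfi)=O(2^kk^8+k^{n+4}),\qquad L_\F(\pfi)\leq k^k+O(k^6+k^{n+4}).
$$
\end{theorem}
\begin{proof}
Feeding the indicators from Lemma \ref{Indic} into a decoder for $\D$ computes $\pfi$. This proves the second bound, and for the first we need a decoder with $O(2^kk^8)$ gates.

Let $C$ be as in Lemma \ref{Cycle}. No non-empty proper subset of $\D$ is closed under $f$, so we can list the elements outside $C$ as $b_1,\dots,b_{k-c}$ in such a way that $b_i$ is a value of $f$ on $C\cup\{b_1,\dots,b_{i-1}\}$. Also, each element of $C$ is a value of $d$ on $C$. Therefore, there are $\lambda,\mu:\D\to\D$ with $f(\lambda(x),\mu(x))=x$ that both map $C$ into $C$, and each $b_i$ into $C\cup\{b_1,\dots,b_{i-1}\}$. Any composition of $k-c$ copies of $\lambda$ and $\mu$ maps $\D$ into $C$.

Start from the identity function and apply the expansion $u=f(\lambda\circ u,\mu\circ u)$ to depth $k-c$. This expresses the identity, with $2^{k-c}-1$ gates, through $2^{k-c}$ functions $u:\D\to C$. For each of them, the indicators $[u(x)=a]$ with $a\in C$ are disjunctions of inputs or the constant $0$, and take at most $2k$ switches together. A copy of the decoder for $C$ applied to them returns $u$. The total is $2^{k-c}\cdot O(k^5+2^ck^8)=O(2^kk^8)$ gates.
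\end{proof}

\section{Sheffer functions grow on trees}\label{Trees}

In this section we will construct Sheffer functions for which the branching in the last proof is unavoidable. The idea is to give every element but one a unique preimage. The value of a gate then dictates the values of its arguments, and we can read a circuit backwards from its output.

A {\bf tree} is either the leaf $\star$ or an ordered pair $\tr st$ of trees. Subtrees and height have the usual meaning, a tree counts as its own subtree, and equal subtrees are counted once wherever they occur. Subtrees are addressed by words in the letters $\lt$ and $\rt$. The empty word addresses the tree itself, and
$$
\tr st_{\lt w}:=s_w,\qquad \tr st_{\rt w}:=t_w.
$$
For non-empty $w$ the subtree $\star_w$ is undefined.
\begin{definition}[{\bf Tree function}]
Given a tree $\tau\neq\star$, let $\D_\tau$ consist of its subtrees and one more element $o$. The {\bf tree function} on $\D_\tau$ is
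$$
f_\tau(x,y):=\begin{cases}\tr xy,&\text{if $\tr xy$ is a subtree of $\tau$},\\
\star,&\text{if }x=y=o,\\
o,&\text{otherwise}.\end{cases}
$$
\end{definition}
\begin{lemma}\label{TreeShef}
Every tree function is Sheffer.
\end{lemma}
\begin{proof}
We check Rousseau's conditions for $f=f_\tau$. Iterating $x\mapsto f(x,x)$ on a tree increases its height until it produces $o$. In turn, $o$ generates $\star$ and then all subtrees of $\tau$. So there are no non-empty proper closed subsets. Since $o$ is the only element with more than one preimage, any automorphism fixes it, and hence fixes everything it generates.

Let $\sim$ be a congruence other than equality. We claim that some tree is congruent to $o$. If not, choose distinct congruent trees $s,t$ with the largest sum of heights. One of them, say $s$, is not $\tau$, so $\tau$ has a subtree $\tr sx$ or $\tr xs$. The cases are symmetric, so assume the first. Then $f(t,x)\sim\tr sx$, so $f(t,x)\neq o$, and hence $f(t,x)=\tr tx$. This gives distinct congruent trees with a larger sum of heights, a contradiction.

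Now if $s\sim o$ for a tree $s$, then $\star=f(o,o)\sim f(s,o)=o$. By induction on height, $\tr xy=f(x,y)\sim f(o,y)=o$ for all other subtrees of $\tau$. Thus, $\sim$ is universal.
\end{proof}
The next lemma turns a supply of addresses into a supply of gates. Following one address in several trees at once is the construction familiar from Plotkin's least generalization of terms \cite{Plo70}.
\begin{lemma}\label{Count}
Let $S$ be a set of subtrees of $\tau$ other than $\star$, and $W$ a set of words, such that
\begin{itemize}
\item[\textup{(i)}] $s_w$ is defined for all $s\in S$ and $w\in W$;
\item[\textup{(ii)}] the maps $s\mapsto s_w$ on $S$ are different for different $w\in W$;
\item[\textup{(iii)}] neither $s\mapsto s_\lt$ nor $s\mapsto s_\rt$ is injective on $S$.
\end{itemize}
Then $L_{f_\tau}(\pi)\geq|W|$ for every permutation $\pi$ of $\D_\tau$ other than the identity.
\end{lemma}
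\begin{proof}
Consider a circuit with one input and a node that represents $\pi$. A word describes a path from this node, with $\lt$ and $\rt$ leading from a gate to its left and right argument. We claim that for every prefix $u$ of a word in $W$ this path exists and ends at a gate, whose function $\pfi_u$ satisfies
\begin{equation}\label{Forced}
\pfi_u\big(\pi^{-1}(s)\big)=s_u\quad\text{for all }s\in S.
\end{equation}
For the empty word this holds because $\pi$ is not the identity. Suppose it holds for a proper prefix $u$ of a word in $W$. By (i), none of the $s_u$ is the leaf, so the only preimage of $s_u$ under $f_\tau$ is the pair $(s_{u\lt},s_{u\rt})$. Hence the two arguments of the gate satisfy \eqref{Forced} with $u\lt$ and $u\rt$ in place of $u$. By (iii), the first letter of a non-empty address already merges two members of $S$. So neither argument represents an injective function, and neither is the input. This proves the claim. By (ii) and \eqref{Forced}, different words in $W$ lead to different gates.
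\end{proof}
\begin{example}\label{Half}
Let $m\geq3$. Put $v_{2m}:=\star$ and $v_i:=\tr{v_{i+1}}{v_{i+1}}$ for $0\leq i<2m$, with the single exception $v_{m-1}:=\tr{v_m}{v_{m+1}}$. The trees $v_i$ have different heights. Let
$$
a:=\tr{v_1}{v_2},\qquad\tau:=\tr a{v_0},\qquad S:=\{a,v_0,\dots,v_{m-1}\},
$$
and let $W$ consist of all words of length $m$. For $y<m$ the subtree $(v_y)_w$ is $v_{y+m}$ or $v_{y+m+1}$, according to whether the $(m-y)$-th letter of $w$ is $\lt$ or $\rt$. So each letter is remembered by one member of $S$. Also, $a$ differs from $v_0$ and $v_1$, while $a_\lt=(v_0)_\lt$ and $a_\rt=(v_1)_\rt$. Thus, Lemma \ref{Count} applies. Since $|\D_\tau|=2m+4$, for every even $k\geq10$ we get a Sheffer function from which all non-identity permutations take at least $2^{k/2-2}$ gates. On $256$ elements this is $2^{126}$.
\end{example}

\section{How much a tree can remember}\label{Memory}

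We will now close the gap between $2^{k/2}$ and $2^k$. Think of the members of $S$ in Example \ref{Half} as a procession that moves along the line $v_0,v_1,\dots$, one step per letter. The line must be as long as the word and the procession combined. When each member remembers only one letter, half of the domain is spent on the procession. To shorten it, we will have each member remember $q$ letters, for a slowly growing $q$. The procession will pass $q$ stations, and at each station a different part of it will record the letters then being read by shifting its positions. A member does not know its place in the procession, so we put markers into the word from which the place can be recovered, as in Gilbert's synchronizable codes \cite{Gil60}.

Fix integers $q,m\geq3$ and put $b:=q2^q$. A {\bf chunk} is a word of length $q$. Its {\bf value} is the number in $\{0,\dots,2^q-1\}$ that it spells in binary, with $\lt=0$ and $\rt=1$. A word of length $b$ splits into $2^q$ chunks, which we number from $0$. It is called a {\bf block} if chunk $0$ is the {\bf marker} $\lt^q$ and every other chunk begins and ends with $\rt$. There are $2^{(q-2)(2^q-1)}$ blocks. In a concatenation of blocks the marker occurs as a subword exactly at the beginnings of the blocks.

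For $0\leq j<q$ and a word $u$ of length $2b$ we define a {\bf shift} $\Delta_j(u)$. Suppose the marker occurs in $u$, and its first occurrence is preceded by $j2^q+i$ letters with $0\leq i<2^q$. Take the $b$ letters that start at this occurrence, let $i'$ be the value of their chunk number $i$, and set $\Delta_j(u):=i'-i$. In all other cases set $\Delta_j(u):=0$. Note that $|\Delta_j(u)|<b$.

Put $T:=(qm+2)b$ and $N:=T+mb$, and call the numbers $p_j:=(j+1)mb$ with $0\leq j<q$ the {\bf stations}. We define trees $v_N,v_{N-1},\dots,v_0$ as follows.
\begin{itemize}
\item $v_N:=\star$, and $v_i:=\tr{v_{i+1}}{v_{i+1}}$ when $i<N$ is not a station.
\item $v_{p_j}$ is obtained from the perfect binary tree of height $2b$ by replacing the leaf at each address $u$ with the tree $v_{p_j+2b+\Delta_j(u)}$.
\end{itemize}
The last index lies strictly between $p_j$ and $p_j+mb\leq N$. So the recursion is well-founded, and passing through one station never skips the next. Since $T$ exceeds all stations, $v_T,\dots,v_N$ have different heights and are all distinct.
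\begin{lemma}\label{Record}
Let $w=\beta_0\beta_1\dots\beta_{qm+1}$ be a concatenation of blocks, and let $y=cb+j2^q+i$ with $0\leq c<m$, $0\leq j<q$ and $0\leq i<2^q$. Then $(v_y)_w$ is defined, and
\begin{equation}\label{Final}
(v_y)_w=v_{T+cb+j2^q+i'},
\end{equation}
where $i'$ is the value of chunk number $i$ in the block $\beta_{(j+1)m-c}$.
\end{lemma}
\begin{proof}
The word $w$ has length $T$. Follow it from $v_y$, keeping track of the index according to the definition of the trees. When the index is $t+x$ after $t$ letters, call $x$ the offset. The offset starts at $y<p_0$. It is unchanged by the steps outside of the stations, and the passage through a station reads $2b$ letters and adds the corresponding shift to it.

Suppose we arrive at a station $p_h$ with the offset $cb+z$, where $j2^q\leq z<(j+1)2^q$. The number of letters read so far is
$$
t=p_h-cb-z=\big((h+1)m-c\big)b-z.
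$$
Since $t+2b\leq T$, the next $2b$ letters exist. Call their word $u$. As $0\leq z<b$, the first marker in $u$ is preceded by exactly $z$ letters, and it begins the block $\beta_{(h+1)m-c}$. If $h\neq j$ it follows that $\Delta_h(u)=0$. Therefore, we arrive at $p_j$ with the original offset, so that $z=j2^q+i$ there and the shift is $i'-i$. The new offset $cb+j2^q+i'$ is again of the form just considered, and the later stations do not change it. It is less than $mb$, so the index stays below $N$ until all $T$ letters are read. This gives \eqref{Final}.
\end{proof}
The numbers $(j+1)m-c$ run through $1,\dots,qm$. So a procession of length $mb$ remembers $qmb$ letters, and it remains to choose the parameters.
\begin{theorem}[{\bf Slow Sheffer functions}]\label{Main}
For every sufficiently large $k$ there is a $2$-input Sheffer function $f$ on $k$ elements such that
$$
L_f(\pi)\geq2^{\,k-O(k/\log\log k)}
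$$
for every permutation $\pi$ of the domain other than the identity.
\end{theorem}
\begin{proof}
With the trees $v_i$ as above, put $a:=\tr{v_1}{v_2}$. A subtree of $\tr a{v_0}$ is this tree itself, or $a$, or one of the $v_i$, or is rooted at an inner vertex of one of the $q$ perfect trees used at the stations. So the number of subtrees is at most
\begin{equation}\label{Budget}
N+q4^b+3=(q+1)mb+2b+q4^b+3.
\end{equation}
Take $q:=\lfloor\frac12\log\log k\rfloor$. Then $b=q2^q=o(\log k)$ and $q4^b=k^{o(1)}$. Let $m$ be the largest integer for which \eqref{Budget} is at most $k-1$. For large $k$ we have $q,m\geq3$ and
$$
(q+1)mb\geq k-\sqrt k.
$$
Replacing a tree $t$ by $\tr tt$ adds exactly one subtree. Repeating this as needed, we extend $\tr a{v_0}$ to a tree $\tau$ with exactly $k-1$ subtrees. By Lemma \ref{TreeShef}, $f:=f_\tau$ is a Sheffer function on $k$ elements.

Let $S:=\{a,v_0,\dots,v_{mb-1}\}$. These are subtrees of $\tau$, since there are no stations before $mb$. Let $W$ consist of all concatenations $\beta_0\beta_1\dots\beta_{qm+1}$ of blocks with a fixed choice of $\beta_0$ and $\beta_{qm+1}$. We check the conditions of Lemma \ref{Count}. As $v_1\neq v_2$, the tree $a$ differs from $v_0=\tr{v_1}{v_1}$ and from $v_1=\tr{v_2}{v_2}$. But $a_\lt=(v_0)_\lt$ and $a_\rt=(v_1)_\rt$, which gives (iii). It also shows that $a_w$ is one of $(v_0)_w$ and $(v_1)_w$, so (i) follows from Lemma \ref{Record}. By \eqref{Final} and the distinctness of $v_T,\dots,v_N$, the map $s\mapsto s_w$ determines every chunk of $\beta_1,\dots,\beta_{qm}$, which gives (ii). Finally,
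$$
\log|W|=qm(q-2)(2^q-1)=(q+1)mb\cdot\frac{q-2}{q+1}\cdot\big(1-2^{-q}\big)\geq k-O(k/q).\qedhere
$$
\end{proof}
The diagonal of Webb's function is the cyclic shift $x\mapsto x+1$, and identifying two inputs costs no gates. So Webb's function is at least as hard to compose as the shift. Theorems \ref{IndRed}, \ref{Upper} and \ref{Main} now give the cost of trading one Sheffer function for another.
\begin{corollary}[{\bf Change of connective}]\label{Change}
The maximum of $L_f(g)$ over all $2$-input Sheffer functions $f,g$ on $k$ elements is $2^{(1+o(1))k}$. For all such $f,g$ the graph of $g$ is expressed by a ppf with $O(k^7)$ atoms over the graph of $f$.
\end{corollary}

\section{Two can be worse than one}\label{Two}

Lemma \ref{Cycle} relied on all gates of a layer applying the same function. In this section we will show that this is essential, and that for pairs of functions the crude bound $k^k$ in Theorem \ref{Upper} is close to the truth. The first function of our pair, read backwards, shuffles most of the domain while a small part of the domain runs a clock. The second function does the rest of the work, but it cannot be used until the clock runs out.

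The clock is Wielandt's digraph \cite{Wie50}, a standard source of slowly synchronizing automata \cite{AGV10}. For an even $p\geq8$ let $\Gamma$ have the vertex set $\Z_p$, the arcs $i\to i+1$, and one {\bf shortcut} $-1\to1$. We recall the two properties we need.
\begin{lemma}\label{Clock}
From every vertex of $\Gamma$ there is a walk of length $p^2$ to the vertex $1$. Two walks of the same length $t\leq p^2/4$ that start at $0$ and $p/2$ end at different vertices.
\end{lemma}
\begin{proof}
The vertex $1$ lies on cycles of lengths $p-1$ and $p$, and is reached from any vertex in some number $s<p$ of steps. The first claim follows from $p^2=s+s(p-1)+(p-s)p$. A walk of length $t$ that uses the shortcut $r$ times advances by $t+r$ modulo $p$. Consecutive uses are at least $p-1$ steps apart, so $0\leq r\leq1+t/(p-1)<p/2$. Two such numbers $r$ cannot differ by $p/2$ modulo $p$.
\end{proof}
For large $k$ put $p:=2\lceil k/\log k\rceil$ and $m:=k-2p-2$. Let $\D$ be the disjoint union of $X:=\Z_m$, $Y:=\Z_p\times\{0,1\}$ and $\{a,o\}$. Let $\sigma$ be the transposition of $0,1\in X$, and define permutations of $X$ by $\lambda(x):=x-1$ and $\mu(x):=\sigma(x)-1$. The first function is given by
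\begin{gather*}
f\big(\lambda(x),\mu(x)\big):=x\ \ \text{for }x\in X,\qquad f(0,2):=a\ \ \text{for }0,2\in X,\\
f\big((i,e),(i,e')\big):=\begin{cases}(-1,e),&\text{if }(i,e')=(1,1),\\(i-1,e),&\text{otherwise},\end{cases}
\end{gather*}
and takes the value $o$ on all other pairs. There is no conflict because $\mu(x)-\lambda(x)\in\{0,\pm1\}$. Each element of $X\cup\{a\}$ has a unique preimage, and it lies in $X^2$. Every preimage of $(i,e)\in Y$ is a pair of elements of $Y$ with a common first coordinate $j$ such that $i\to j$ is an arc of $\Gamma$. Conversely, each arc $i\to j$ arises from some preimage of $(i,e)$.

For the second function, list the elements of
$$
B:=X\cup\{a,o,(1,0),(1,1)\}
$$
as $b_0,\dots,b_{m+3}$, with indices modulo $m+4$. For large $k$ there is an injection $\iota:\D\setminus B\to B\setminus\{b_0\}$. Set
$$
g(b_i,b_j):=b_{\max(i,j)+1},\qquad g(x,y):=\iota(x)\ \ \text{for }x\notin B,
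$$
where $0\leq i,j\leq m+3$, and $g(x,y):=b_0$ for $x\in B$, $y\notin B$. So $g$ has its values in $B$, and on $B$ it is Webb's function.
\begin{lemma}\label{PairComp}
The system $\{f,g\}$ is complete.
\end{lemma}
\begin{proof}
Since $g(x,x)\in B$ and $g$ is Sheffer on $B$, we can compose all constants from $B$. The restriction of $g(x,\cdot)$ to $B$ determines $x$. Indeed, for $x\in B$ these restrictions differ at $b_0$, and each is either non-constant or the constant $b_0$. For $x\notin B$ they are distinct constants other than $b_0$. Therefore, any function $\D^n\to B$ is a function of the $B$-valued expressions $g(x_i,b_j)$, and can be composed from $g$.

Next, the perfect binary tree of $f$-gates of height $p^2$ takes every value in $\D$ when its leaves range independently over $B$. To see this, label the tree from the root down by choosing preimages. For a value in $X\cup\{a,o\}$ we can stay within this subset of $B$, as $f(o,o)=o$. For a value $(i,e)$ we let the first coordinates on successive levels follow a walk of length $p^2$ from $i$ to $1$, which exists by Lemma \ref{Clock}. Fixing one labeling for each value expresses any function $\D^n\to\D$ as this tree applied to functions $\D^n\to B$.
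\end{proof}
\begin{theorem}[{\bf Slow pairs}]\label{Pair}
For every sufficiently large $k$ there is a complete system $\F$ of two $2$-input functions on $k$ elements such that
$$
L_\F(\pi)\geq k^{\,k-O(k\log\log k/\log k)}
$$
for every permutation $\pi$ of the domain other than the identity.
\end{theorem}
\begin{proof}
Take $\F:=\{f,g\}$ and a circuit with a node that represents $\pi$. As in Lemma \ref{Count}, words describe paths from this node. If the path of $w$ exists, write $\pfi_w$ for the function at its end and put $u_w:=\pfi_w\circ\pi^{-1}$. For the empty word $u_w$ is the identity. We claim that for all $w$ of length $t\leq p^2/4$ the path exists and ends at an $f$-gate.

Suppose this holds for all proper prefixes of $w$. Then the path of $w$ exists, and the description of the preimages under $f$ gives the following.
\begin{itemize}
\item[(a)] On $X$, the function $u_w$ is obtained by successively applying $\lambda$ for each letter $\lt$ of $w$ and $\mu$ for each letter $\rt$.
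\item[(b)] If $t>0$, then $u_w$ maps $X\cup\{a\}$ into $X$.
\item[(c)] $u_w(i,0)\in Y$, and its first coordinate is the end of a walk of length $t$ from $i$.
\end{itemize}
The end of the path is not the input. For $t=0$ this is because $\pi$ is not the identity, and for $t>0$ because $u_w$ is not injective, by (b). It is not a $g$-gate either. Otherwise, $u_w(0,0)$ and $u_w(p/2,0)$ would both lie in $B\cap Y$ and have the first coordinate $1$, contrary to (c) and Lemma \ref{Clock}. This proves the claim by induction.

Thus, there are at least as many gates as there are permutations of $X$ produced in (a) by words of length $hm$, where $h:=\lfloor p^2/(4m)\rfloor$. To count them, follow $u_w(x)+t$ as the length $t$ of $w$ grows. Appending $\lt$ leaves it unchanged, and appending $\rt$ applies to it the transposition of $t$ and $t+1$ modulo $m$. Since $hm=0$ in $\Z_m$, words of length $hm$ produce all permutations obtainable in $h$ rounds, where a round applies any chosen subset of the transpositions $(0\ 1),(1\ 2),\dots,(m-1\ \,0)$ in this order. By bubble sort, $h$ rounds suffice to permute an interval of length $h$ arbitrarily, and disjoint intervals can be handled in the same rounds. So there are at least $(h!)^{\lfloor m/h\rfloor}$ gates. As $m=k-O(k/\log k)$ and $h=(1+o(1))k/\log^2k$, the logarithm of this number is at least
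$$
(m-h)(\log h-2)=k\log k-O(k\log\log k).\qedhere
$$
\end{proof}

\section{The price of relative reduction}\label{Price}

We can now answer the question from the Introduction. The relative reduction \cite[Theorem 2]{Kosh26} designates one argument of a non-empty relation as the output, say $x_n$, and writes
\begin{equation}\label{RelRed}
R(x_1,\dots,x_n)\iff\exists\,t\,\big(x_n=\pfi(t,x_1,\dots,x_{n-1})\big)\land\textup{Dom}_R(x_1,\dots,x_{n-1}).
\end{equation}
Here $\textup{Dom}_R$ is the projection of $R$ to the other arguments, and $\pfi$ is called the indexing function. Then $\pfi$ is decomposed over $\F$, the decomposition is transcribed with one atom per gate, and the process is repeated on $\textup{Dom}_R$. To give the method every advantage, let $A_\F(R)$ be the least total number of gates in circuits for the $n$ indexing functions, over all orders of the outputs and all choices of these functions.
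\begin{corollary}\label{Cost}
Fix $n\geq2$ and let $k\to\infty$. The maximum of $A_\F(R)$ over non-empty $n$-ary relations $R$ and complete systems $\F$ of $2$-input functions is $k^{(1+o(1))k}$, and the same holds when only $|\F|=2$ is allowed. When only $|\F|=1$ is allowed, the maximum is $2^{(1+o(1))k}$. In all cases $P_\F(R)=O(k^{n+4})$.
\end{corollary}
\begin{proof}
There are $n$ indexing functions with at most $n$ inputs each, so the upper bounds follow from Theorems \ref{IndRed} and \ref{Upper}. For the lower bounds, identify $\D$ with $\Z_k$, where $k\geq n$, and take
$$
R:=\{(x,x+1,\dots,x+n-1)\,|\,x\in\Z_k\}.
$$
Whatever the order of the outputs, the reduction arrives at a projection of $R$ to two arguments. With either of them as the output, this is the graph of a non-identity permutation $\pi$. Its projection to the remaining argument is all of $\D$, so \eqref{RelRed} forces $\pfi(t,x)=\pi(x)$ for all $t$ and $x$. Identifying $t$ with $x$ turns a circuit for $\pfi$ into a circuit for $\pi$. Hence $A_\F(R)\geq L_\F(\pi)$ for some such $\pi$, and Theorems \ref{Main} and \ref{Pair} apply.
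\end{proof}
\noindent The loss is a matter of large domains and unfavorable systems. By Theorem \ref{Upper}, the exponential cost is additive, and it is absorbed by the term $O(k^{n+4})$ when $k$ is fixed and $n$ grows. It is also absent for the connectives of Post's logics used as an illustration in \cite{Kosh26}, where a decoder is just a maximum of $k$ switches.

\section{Conclusions and open problems}\label{Conc}

We showed that functional decomposition, although always available, can be an exponentially expensive way to decompose relations. For $2$-input functions and relations of fixed arity at least $2$, the worst case is $2^{(1+o(1))k}$ for a single Sheffer function and $k^{(1+o(1))k}$ for general complete systems. The whole exponential cost lies in producing a value from its indicators. A pp-decomposition can skip this step, because it only has to check a value that is given to it.

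Several quantitative questions remain. For Sheffer functions, the worst case cost of a permutation lies between $2^{k-O(k/\log\log k)}$ and $O(2^kk^8)$, and we do not know whether it is within a polynomial factor of $2^k$. For relations of fixed arity, the exponent of $k$ in the worst case size of a ppf over a Sheffer graph lies between $n$ and $n+4$. It would be interesting to know whether $k^{n+o(1)}$ atoms always suffice once $n$ is large enough. That would make all ternary Sheffer graphs nearly equally efficient in the worst case.

Our upper bound for Sheffer functions uses sharing of gates heavily. For nested expressions the lower bound persists, but we have not determined the worst case length. Finally, tree functions take one value on almost all pairs, so they are far from typical. Do Sheffer functions whose tables are Latin squares always have decoders of size polynomial in $k$? For any class with such decoders, Lemma \ref{Indic} makes the relative reduction polynomial in every fixed arity.

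\begin{thebibliography}{99}

\bibitem{AMO18} E. Aichinger, N. Mudrinski, J. Opr\v{s}al, Complexity of term representations of finitary functions, {\it International Journal of Algebra and Computation}, 28 (2018) 1101--1118. arXiv:1709.01759.

\bibitem{AGV10} D. Ananichev, V. Gusev, M. Volkov, Slowly synchronizing automata and digraphs, in {\it Mathematical Foundations of Computer Science 2010}, LNCS 6281, Springer, 2010, 55--65.

\bibitem{BJS99} C. Bergman, D. Juedes, G. Slutzki, Computational complexity of term-equivalence, {\it International Journal of Algebra and Computation}, 9 (1999) 113--128.

\bibitem{Gil60} E. Gilbert, Synchronization of binary messages, {\it IRE Transactions on Information Theory}, 6 (1960) 470--477.

\bibitem{KOVZ20} A. Kazda, J. Opr\v{s}al, M. Valeriote, D. Zhuk, Deciding the existence of minority terms, {\it Canadian Mathematical Bulletin}, 63 (2020) 577--591. arXiv:1901.00316.

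\bibitem{Kosh26} S. Koshkin, Functional completeness and primitive positive decomposition of relations on finite domains, arXiv:2606.19492.

\bibitem{Koz08} M. Kozik, A finite set of functions with an EXPTIME-complete composition problem, {\it Theoretical Computer Science}, 407 (2008) 330--341.

\bibitem{Plo70} G. Plotkin, A note on inductive generalization, {\it Machine Intelligence}, 5 (1970) 153--163.

\bibitem{Rou67} G. Rousseau, Completeness in finite algebras with a single operation, {\it Proceedings of the American Mathematical Society}, 18 (1967) 1009--1013.

\bibitem{Sal03} A. Salomaa, Composition sequences for functions over a finite domain, {\it Theoretical Computer Science}, 292 (2003) 263--281.

\bibitem{Sha49} C. Shannon, The synthesis of two-terminal switching circuits, {\it Bell System Technical Journal}, 28 (1949) 59--98.

\bibitem{Tse68} G. Tseitin, On the complexity of derivation in propositional calculus (Russian), {\it Zapiski Nauchnykh Seminarov LOMI}, 8 (1968) 234--259.

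\bibitem{Webb35} D. Webb, Generation of any $n$-valued logic by one binary operation, {\it Proceedings of the National Academy of Sciences}, 21 (1935) 252--254.

\bibitem{Webb36} D. Webb, Definition of Post's generalized negative and maximum in terms of one binary operation, {\it American Journal of Mathematics}, 58 (1936) 193--194.

\bibitem{Wie50} H. Wielandt, Unzerlegbare, nicht negative Matrizen, {\it Mathematische Zeitschrift}, 52 (1950) 642--648.

\bibitem{Yab58} S. Yablonskii, Functional constructions in a $k$-valued logic (Russian), {\it Trudy Matematicheskogo Instituta imeni V. A. Steklova}, 51 (1958) 5--142.

\end{thebibliography}

\end{document}
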